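# Robust Equilibria from Better Responses: A Short Existence Proof for Adversarially Robust Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study general-sum Markov games in which each of $n$ agents guards against the corruption of up to $k$ of the others. Nika et al. (2024) introduced the Adversarially Robust Nash Equilibrium (ARNEQ) for this setting and proved that it always exists, using seven lemmas and the fixed point theorems of Banach and Kakutani. We give a short proof of the same theorem whose only non-elementary ingredient is Brouwer's theorem. It uses one explicit continuous map on policies and values. At a fixed point of this map, a weighted sum of the squared gains from deviating must vanish, so no deviation is profitable. The proof also yields the robust Bellman equations, and it applies unchanged to compact convex policy constraints and compact attack sets.

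## 1 Introduction

Agents trained by multi-agent reinforcement learning (MARL) are often deployed alongside others that may fail or be taken over. The Nash equilibrium offers little protection in such systems, since it presumes that every agent keeps pursuing its own reward.

Nika et al. (2024) address this with the ARNEQ. Each agent best responds to the worst corruption of at most $k$ others, while the uncorrupted agents follow their equilibrium policies. Their Theorem 1 states that every finite discounted Markov game has such an equilibrium.

Their proof, which is the only one we know of, is long. It shows that a robust Bellman operator is a contraction and obtains best-response values from Banach's theorem. It then controls the dependence of these values on the policies through equicontinuity estimates. Finally, it checks the hypotheses of Kakutani's theorem for a best-response correspondence.

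We show that one never needs to construct a best response or its value. It suffices to move each policy toward the alternatives that would improve it, and to update each value by one Bellman step. Our contributions are the following.

- First, we write down an explicit single-valued map whose fixed points are ARNEQs together with their values.
- Second, we deduce the existence theorem from Brouwer's theorem, one routine continuity check, and one inequality. We use no contraction argument, set-valued map, minimax theorem, or earlier result on equilibria.
- Finally, the same argument covers compact convex constraints on the policies at each state, and compact, possibly nonconvex, constraints on the attacker.

### 1.1 Other Related Work

#### 1.1.1 Robust Markov games.

The proof of Nika et al. (2024) follows that of Kardeş et al. (2011) for games with uncertain rewards and transitions, which in turn follows Fink (1964). Recent existence proofs for distributionally robust games also use set-valued maps, through the theorems of Kakutani (Shi et al., 2024) or Glicksberg (Gai & Shi, 2026). In contrast, our map is given by a formula, so we need not show that best-response sets are nonempty, convex, or upper semicontinuous.

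#### 1.1.2 Markov games.

Treating policies and values as independent unknowns of one fixed point problem is a classical device, associated with Takahashi (1964); see Hansen & Nie (2025) for a recent use. We borrow this device, but dispense with the best-response correspondence that accompanies it. For games without an attacker, proofs from Brouwer's theorem are known. Deng et al. (2023) use pure deviations, a Lipschitz bound on the value function, and an optimality criterion for Markov decision processes. Barakat et al. (2026) use projected gradients and a gradient domination inequality. Neither argument applies as written here, because the robust payoff is not differentiable and pure deviations do not detect suboptimality (Example 1). When $k=0$, our proof needs none of their intermediate results.

#### 1.1.3 Better-response maps.

Moving toward deviations in proportion to their gains is the idea of Brown & von Neumann (1950) and Nash (1951), and the sum of squared gains already appears in the former. Becker & Chakrabarti (2005) and Hofbauer et al. (2009) develop versions for static games with a continuum of strategies. These are the closest antecedents of our policy update. Geanakoplos (2003) avoids correspondences differently, through the continuity of a penalized best response. We claim none of these ideas. Our contribution is to combine a better-response update with free value variables, and to observe that a single worst-case attack then certifies the equilibrium condition for a given player and state.

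## 2 Problem Formulation

This section recalls the model of Nika et al. (2024).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. For a finite set $X$, the set of probability distributions on $X$ is $\Delta(X)\subset\mathbb R^X$.

### 2.1 Preliminaries

A finite Markov game $\mathcal G$ has players $\mathcal N=[n]$, a finite state space $\mathcal S$, and finite nonempty action sets $\mathcal A_i$ with product $\mathcal A$. It has rewards $\mathcal R_i:\mathcal S\times\mathcal A\to[0,1]$, transitions $\mathcal P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. For any vector $V_i\in\mathbb R^{\mathcal S}$, let

$$(\mathcal BV_i)(s,a)=\mathcal R_i(s,a)+\gamma\sum_{s'\in\mathcal S}\mathcal P(s'|s,a)V_i(s').$$

A stationary joint policy $\pi$ assigns to each player $i$ and state $s$ a mixed action $\pi^i_s\in\mathcal X^i_s$. In the original model $\mathcal X^i_s=\Delta(\mathcal A_i)$. We allow any nonempty compact convex subset of this simplex.

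### 2.2 Attack Model

Fix $0\le k<n$, and let $\mathcal N_i$ be the family of subsets of $\mathcal N\setminus\{i\}$ with at most $k$ elements. An attack on player $i$ at state $s$ is a pair

$$z=\big(\omega,(\widehat\pi_j)_{j\ne i}\big)\in\mathcal Z^i_s\subseteq\Delta(\mathcal N_i)\times\prod_{j\neq i}\Delta(\mathcal A_j).$$

The attacker draws a set $K\sim\omega$ and makes each $j\in K$ play $\widehat\pi_j$. In the original model $\mathcal Z^i_s$ is the whole product. We allow any nonempty compact subset.

### 2.3 Defense Objective

Let $w=(\pi,V)$ consist of a joint policy and vectors $V=(V_i)_{i\in\mathcal N}$. If player $i$ plays $x\in\mathcal X^i_s$ at state $s$ and faces the attack $z$, its payoff is

$$f^i_s(x,z,w)=\sum_{K\in\mathcal N_i}\omega(K)\sum_{a\in\mathcal A}x(a_i)\prod_{j\in K}\widehat\pi_j(a_j)\prod_{l\notin K\cup\{i\}}\pi^l_s(a_l)\;(\mathcal BV_i)(s,a).\tag{1}$$

This is a polynomial in the coordinates of $(x,z,w)$, and it is linear in $x$. The player seeks to maximize its robust payoff

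$$\phi^i_s(x,w)=\min_{z\in\mathcal Z^i_s}f^i_s(x,z,w).$$

## 3 Theoretical Results

We first state the existence theorem, and then introduce the map that proves it.

### 3.1 The Adversarially Robust Nash Equilibrium

**Definition 1 (Nika et al., 2024)** *A joint policy $\pi$ is an ARNEQ if there are vectors $V_1,\dots,V_n\in\mathbb R^{\mathcal S}$ such that, with $w=(\pi,V)$,*

$$\pi^i_s\in\arg\max_{x\in\mathcal X^i_s}\phi^i_s(x,w)\qquad\text{for all } i\in\mathcal N,\ s\in\mathcal S.$$

With unconstrained policies and attacks, this is their Definition 2. That definition optimizes over whole policies, separately for each $s$, but only the mixed actions at $s$ enter the objective. Their proof also shows that $V$ can be chosen to solve the robust Bellman equations, so we include this in the statement.

**Theorem 1** *For every finite general-sum Markov game $\mathcal G$ and every $k<n$, an ARNEQ exists. More precisely, there is a pair $w=(\pi,V)$ such that*

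$$V_i(s)=\phi^i_s(\pi^i_s,w)=\max_{x\in\mathcal X^i_s}\phi^i_s(x,w)\qquad\text{for all } i\in\mathcal N,\ s\in\mathcal S.\tag{2}$$

The original statement mentions two further assumptions, and both are accounted for. First, corrupted players may have arbitrarily modified utilities. These utilities do not enter Definition 1, since the minimum already ranges over every mixed action they could induce. Second, the strategy sets are compact. In the original proof they are simplices, which are a special case of our sets. Convexity of $\mathcal X^i_s$ cannot simply be dropped: with $k=0$, matching pennies restricted to pure actions has no equilibrium.

### 3.2 A Robust Better-Response Map

Nash's map shifts probability toward profitable pure actions. The following example shows why this is not enough under attack.

**Example 1** *Take $n=2$, $k=1$, $\gamma=0$, one state, and actions $\{0,1\}$. Player 1 earns $1$ if the two actions agree and $0$ otherwise. Its robust payoff is $\min\{x(0),x(1)\}$, whose only maximizer is $(1/2,1/2)$. Both pure actions have robust payoff $0$, so no policy admits a profitable pure deviation.*

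We therefore test a dense set of mixed deviations. Let

$$\mathcal W=\prod_{i,s}\mathcal X^i_s\times[0,H]^{\mathcal N\times\mathcal S}$$

be the set of pairs $w=(\pi,V)$ with values in $[0,H]$. No relation between $\pi$ and $V$ is imposed.

For each $(i,s)$, fix a sequence $x_1,x_2,\dots$ that is dense in $\mathcal X^i_s$, with repetitions allowed. For a simplex, its rational points will do. The gain from the $m$-th deviation is

$$g_m(w)=\big(\phi^i_s(x_m,w)-\phi^i_s(\pi^i_s,w)\big)^+,$$

where we suppress the dependence of $x_m$ and $g_m$ on $(i,s)$. Define $T(w)=(\widetilde\pi,\widetilde V)$ by

$$\widetilde\pi^i_s=\pi^i_s+\frac1H\sum_{m\ge1}2^{-m}g_m(w)\,(x_m-\pi^i_s),\qquad\quad \widetilde V_i(s)=\phi^i_s(\pi^i_s,w).\tag{3}$$

*Proof sketch of Theorem 1.* The map $T$ is continuous and preserves $\mathcal W$, so it has a fixed point. There the series in (3) is zero. Evaluating that series against a worst attack on $\pi^i_s$ gives $\sum_m2^{-m}g_m^2\le0$, so every gain vanishes. The complete proof is in Appendix A. $\square$

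## 4 Concluding Discussion

We proved that an ARNEQ exists by applying Brouwer's theorem once to an explicit map. Because the values are free variables, the contraction argument and the analysis of how best-response values vary with the policies both disappear. Because the map uses better responses, so does the analysis of the best-response correspondence. The only regularity left to check is the continuity of a minimum and of a uniformly convergent series.

Some topological input is to be expected, since the case of one state and $k=0$ is already Nash's theorem. Our argument concerns existence only, and we do not claim that iterating $T$ converges. The conditional convergence of robust Nash Q-learning in Nika et al. (2024) is a separate result, which we neither use nor reprove. It would be interesting to identify classes of games in which a sampled version of (3) learns an ARNEQ.

# Appendix

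## A Proof of Existence (Theorem 1)

We first check that $T$ meets the hypotheses of Brouwer's theorem, and then show that its fixed points satisfy (2).

### A.1 Auxiliary Result

**Lemma 1** *The map $T$ in (3) is continuous and sends $\mathcal W$ into itself.*

**Proof:** Fix $(i,s)$ and drop these indices from $f$, $\phi$, $\mathcal X$ and $\mathcal Z$. For $w\in\mathcal W$, the payoff (1) is an average of numbers $(\mathcal BV_i)(s,a)\in[0,1+\gamma H]=[0,H]$. Hence $\phi$, $\widetilde V_i(s)$ and every $g_m$ lie in $[0,H]$.

The coefficients $2^{-m}g_m/H$ in (3) are therefore nonnegative and sum to at most $1$. So $\widetilde\pi^i_s$ is a limit of convex combinations of $\pi^i_s,x_1,x_2,\dots$, and it lies in the closed convex set $\mathcal X$.

The polynomial $f$ is uniformly continuous on the compact set $\mathcal X\times\mathcal Z\times\mathcal W$, and

$$|\phi(x,w)-\phi(x',w')|\le\max_{z\in\mathcal Z}|f(x,z,w)-f(x',z,w')|.$$

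Thus $\phi$ and every $g_m$ are continuous. The $m$-th term of the series in (3) has entries bounded in absolute value by $2^{-m}H$, so the series converges uniformly and $T$ is continuous. $\square$

### A.2 The Proof of Theorem 1

We use the following standard form of Brouwer's theorem.

**Theorem 2 (Brouwer's fixed point theorem)** *Every continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

**Proof of Theorem 1:** The set $\mathcal W$ is nonempty, compact and convex. By Lemma 1 and Theorem 2, $T$ has a fixed point $w=(\pi,V)$. Fix $(i,s)$, and write $p=\pi^i_s$, $\phi(x)=\phi^i_s(x,w)$ and $g_m=g_m(w)$. Then (3) reads

$$\sum_{m\ge1}2^{-m}g_m\,(x_m-p)=0,\qquad\quad V_i(s)=\phi(p).$$

Let $z^*\in\mathcal Z^i_s$ attain the minimum defining $\phi(p)$, and put $\ell(x)=f^i_s(x,z^*,w)$. The function $\ell$ is linear on $\mathbb R^{\mathcal A_i}$, with $\ell\ge\phi$ on $\mathcal X^i_s$ and $\ell(p)=\phi(p)$. Applying $\ell$ to the vanishing series gives

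$$0=\sum_{m\ge1}2^{-m}g_m\big(\ell(x_m)-\ell(p)\big)\;\ge\;\sum_{m\ge1}2^{-m}g_m\big(\phi(x_m)-\phi(p)\big)=\sum_{m\ge1}2^{-m}g_m^2,$$

where the inequality uses $g_m\ge0$ and the last equality uses $t^+t=(t^+)^2$.

Hence every $g_m$ is zero, that is, $\phi(x_m)\le\phi(p)$ for all $m$. Since the $x_m$ are dense and $\phi$ is continuous, $p$ maximizes $\phi$ on $\mathcal X^i_s$. Together with $V_i(s)=\phi(p)$, this proves (2) for every $(i,s)$, so $\pi$ is an ARNEQ. $\square$
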